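# A factorial threshold for the consistency of smoothed information retrieval metrics

Claude

*Autonomous unpublished manuscript*

**Abstract** The SmoothRank algorithm of Chapelle and Wu maximizes a smoothed ranking metric while the smoothing is annealed towards zero. We ask whether its optimum ranks a training set perfectly whenever some linear function does. The answer depends on the position discount $D$. For a summable discount, under a mild condition on its first values, it is yes if and only if $D(r)\ge rD(r+1)$ for all $r$. In that case the smoothed metric satisfies a linear regret bound. Otherwise there are training sets on which the starting point of the algorithm is perfect, while every global optimum has an average metric close to zero, however small the smoothing. In particular, smoothed NDCG@$k$ is consistent for $k\le2$ and fails in this way for every $k\ge3$. No other smoothing kernel avoids this failure, but a change of normalization does.

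**Keywords** Learning to rank · Consistency · Annealing · Differentiable sorting

## 1 Introduction

Ranking metrics such as the Normalized Discounted Cumulative Gain (NDCG) depend on the scores of the documents only through their order, so they provide no useful gradient. A common remedy is to replace the permutation matrix that sorts the scores by a soft version. Chapelle and Wu (2010) obtain one by applying a Gaussian kernel to the score differences and normalizing over the documents at each position. Their algorithm, SmoothRank, optimizes the resulting metric for a decreasing sequence of smoothing parameters $\sigma$.

The justification for this scheme is that, for fixed scores without ties, the smoothed metric tends to the true one as $\sigma\to0$. But the scores are not fixed during training. The optimizer can cancel any decrease of $\sigma$ by shrinking the weight vector, and it will do so if blurred rankings are worth more than sharp ones. This raises a basic question: *if a linear function ranks the training set perfectly, does the optimum of the smoothed metric eventually do so too?*

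We show that the answer is governed by the condition

$$D(r)\ \ge\ r\,D(r+1)\qquad\text{for all } r\ge1, \tag{1}$$

which says that the discount decays at least factorially. The results are as follows.

1. If (1) holds, together with a mild condition on the first discounts, the true regret on a list of $m$ documents is at most $36m$ times the smoothed regret. This holds for every $\sigma$ and needs no gap between the scores (Theorem 1).
2. If (1) fails at a single position of a summable discount, the optimum can have an average metric arbitrarily close to zero on separable data (Theorem 2). This covers NDCG@50, the training criterion of Chapelle and Wu. For that metric, annealed gradient flow reaches such a bad solution from a perfect starting point (Proposition 2).
3. Unconstrained scores do not remove the problem. On one query with five documents, all scores that nearly maximize the smoothed NDCG give a wrong ranking (Theorem 3).
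4. Among the kernels $\exp(-|t|^\beta)$, factorial decay is needed when $\beta>1$, while geometric decay can be enough when $\beta\le1$. No kernel works for NDCG@3 (Theorem 4).

## 2 Smoothed information retrieval measures

This section fixes the notation, first for one query and then for a training set.

### 2.1 Metrics and their smoothing

A *discount* is a non-increasing sequence $D_j=D(j)\ge0$ with $D_1>0$. NDCG uses $D_j=1/\log_2(1+j)$ (Järvelin and Kekäläinen 2002). Truncation at $k$ sets $D_j=0$ for $j>k$, so every truncated discount is summable.

A *kernel* is a continuous even function $K:\mathbb R\to(0,1]$ with $K(0)=1$ that is non-increasing on $[0,\infty)$ and vanishes at infinity. SmoothRank uses the Gaussian kernel $K(t)=\exp(-t^2)$.

Consider a query with $m$ documents, feature vectors $\mathbf x_i$ and gains $G_i\ge0$, not all zero. A label $l$ has gain $2^l-1$. Given a scoring function $f$, put $s_i=f(\mathbf x_i)/\sqrt\sigma$. We number the documents by rank, so that $s_1\ge\dots\ge s_m$, with ties broken arbitrarily. Let

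$$e_{ij}:=K(s_i-s_j),\qquad E_j:=\sum_i e_{ij},\qquad h_{ij}:=e_{ij}/E_j .$$

The true metric and the smoothed metric are

$$N:=\frac1Z\sum_i G_iD_i,\qquad A:=\frac1Z\sum_{i,j}G_iD_jh_{ij}, \tag{2}$$

where $Z$ makes $N=1$ for the best ranking. The value $A$ does not depend on how ties are broken. It is continuous in the scores, because the $j$th largest score is.

### 2.2 Training and consistency

For $n$ queries and $f(\mathbf x)=\mathbf w^\top\mathbf x$, SmoothRank minimizes

$$\lambda\|\mathbf w-\mathbf w_0\|^2-\sum_{q=1}^nA_q(\mathbf w,\sigma), \tag{3}$$

where $\lambda>0$ and $\mathbf w_0$ is the least squares fit of the gains. It starts from $\mathbf w_0$ and halves $\sigma$ after each minimization. Global minimizers exist, since each $A_q$ is bounded and continuous.

A vector $\mathbf w$ *separates* the training set if, within each query, a larger gain always receives a strictly larger score. We call the smoothing *consistent* if, on every separable training set and for all small enough $\lambda$ and $\sigma$, every global minimizer of (3) has $N_q=1$ for all $q$.

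We also use the classical notion for random labels and unconstrained scores. The smoothing is *calibrated* if, for every distribution of the labels of a query, $\mathbf EN$ tends to its maximum along every sequence of scores for which $\mathbf EA$ tends to its supremum.

## 3 Related work

Chapelle and Wu (2010, Sect. 5.1) bound $|A-N|$ in terms of the smallest gap between two scores. Qin et al. (2010) and Thonet et al. (2021) give bounds of the same kind for other smoothings. Such bounds do not control optimizers whose gaps shrink with $\sigma$. That a change of $\sigma$ amounts to a rescaling of $\mathbf w$ is already observed by Chapelle and Wu (2010, Sect. 5.4). Their generalization bound was improved by Tewari and Chaudhuri (2015), but both bounds compare the smoothed metric with its own expectation rather than with the true metric.

Up to transposition, $h$ is also the SoftSort operator of Prillo and Eisenschlos (2020), who allow other kernels and mainly use $\exp(-|t|)$. They prove pointwise convergence and argue that normalization in one direction is enough for soft sorting. Adams and Zemel (2011) point out that SmoothRank performs only half of a Sinkhorn step, and they replace $h$ by an approximately doubly stochastic matrix. Our results determine when the missing normalization matters.

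Calibration for NDCG has been studied mainly for convex losses (Cossock and Zhang 2006; Ravikumar et al. 2011). Our notion of consistency is a ranking analogue of the realizable consistency of Long and Servedio (2013). We are not aware of an earlier result on either property for the matrix $h$.

## 4 Our approach

In this section we view smoothing as a transfer of discount between documents and determine the direction of that transfer.

### 4.1 Exposure

Borrowing a term from Singh and Joachims (2018), we call $X_i:=\sum_jD_jh_{ij}$ the *exposure* of document $i$. Thus $ZA=\sum_iG_iX_i$. With $v_j:=D_j/E_j$, we have

$$X_i-D_i=\sum_je_{ij}(v_j-v_i). \tag{4}$$

When we sum over $i\le r$, the terms with $j\le r$ cancel:

$$\sum_{i\le r}(X_i-D_i)=\sum_{i\le r<j}e_{ij}(v_j-v_i). \tag{5}$$

Exposure therefore moves from large values of $v$ to small ones. It can move up the list if the upper documents are more crowded than the lower ones. The next lemma limits this crowding and is the source of condition (1).

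**Lemma 1** *For every kernel, $E_r\le rE_{r+1}$.*

*Proof* Let $T=e_{r,r+1}+\sum_{i>r+1}e_{i,r+1}$. Since $e_{ir}\le e_{i,r+1}$ for $i>r+1$, we have $E_r\le r+T$. On the other hand, $E_{r+1}\ge1+T$. □

### 4.2 Overshoot

Take two relevant documents with score $t>0$ and one irrelevant document with score $0$. With $a=K(t)$ and $\theta=D_3/(D_1+D_2)$,

$$A=\frac2{2+a}+\frac{2\theta a}{1+2a}. \tag{6}$$

If $\theta>1/4$, this exceeds $1$ for small $a$. NDCG has $\theta\approx0.307$, so a blurred perfect ranking is worth more than a sharp one.

We call an *overshoot* a query with binary labels and scores such that one document is irrelevant and has score $0$, all others are relevant and have positive scores, and $A>1$.

**Proposition 1** *For the Gaussian kernel, an overshoot exists whenever (1) fails.*

*Proof* Suppose that $D_r<rD_{r+1}$. Choose $\delta>0$ so small that

$$D_r<\big(1+(r-1)K(\delta)\big)D_{r+1}.$$

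Give score $t+\delta$ to $r-1$ relevant documents, score $t$ to one more, and score $0$ to an irrelevant one. As $t\to\infty$, we have $K(t+\delta)/K(t)\to0$, $E_{r+1}\to1$ and $E_r\to1+(r-1)K(\delta)$. Hence (5) gives

$$\frac{Z(A-1)}{K(t)}\ \longrightarrow\ D_{r+1}-\frac{D_r}{1+(r-1)K(\delta)}>0 .\qquad\square$$

### 4.3 Regret bounds

Our positive results take the form

$$1-N\le Cm\,(1-A)\qquad\text{for all } m,\text{ all gains and all scores}. \tag{7}$$

**Lemma 2** *If (7) holds for gains in $\{0,1\}$, it holds for all gains, and the smoothing is consistent and calibrated.*

*Proof* A gain vector is a positive combination of the indicators of nested sets. One ranking is optimal for all of these sets, so $Z$, $ZN$ and $ZA$ are additive over the combination. This proves the first claim.

If $\bar{\mathbf w}$ separates the training set, it produces ties only between equal gains. Thus $A_q(\bar{\mathbf w},\sigma)\to1$ as $\sigma\to0$. Comparing a global minimizer of (3) with $\bar{\mathbf w}$ and applying (7) gives

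$$\sum_q(1-N_q)\le Cm\Big(\lambda\|\bar{\mathbf w}-\mathbf w_0\|^2+\sum_q\big(1-A_q(\bar{\mathbf w},\sigma)\big)\Big),$$

where $m$ is the largest list length. The left side takes finitely many values, so it is zero for small $\lambda$ and $\sigma$.

For calibration, apply (7) to the gains $\mathbf E[G_i/Z]$. With $N^*=\max\mathbf EN$, this gives $N^*-\mathbf EN\le Cm(N^*-\mathbf EA)$. Widely spaced scores in an optimal order show that $\sup\mathbf EA=N^*$. □

For binary gains, let $S$ be the set of positions of the relevant documents and let $r=|S|$. If $r=m$, then $A=N=1$, so we assume $r<m$. Define

$$p_j:=\sum_{i\in S}h_{ij},\qquad U:=\sum_{j\le r}D_j(1-p_j),\qquad V:=\sum_{j>r}D_jp_j .$$

If $j\notin S$, then $1-p_j\ge h_{jj}\ge1/m$. Therefore

$$Z(1-A)=U-V,\qquad U\ge\frac1m\sum_{j\le r,\ j\notin S}D_j\ge\frac{Z(1-N)}m . \tag{8}$$

## 5 Theoretical analysis

We now prove that (1) separates two opposite behaviors. The positive result uses the side condition

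$$D_2\le\tfrac23D_1\qquad\text{or}\qquad D_3=0, \tag{9}$$

which the NDCG discount satisfies at every truncation level.

### 5.1 Factorial decay

**Theorem 1** *Suppose that the discount satisfies (1) and (9). Then, for every kernel, query and score vector,*

$$1-N\le36\,m\,(1-A).$$

*In particular, the smoothing is consistent and calibrated.*

The proof is in Appendix 1.

*Remark 1* The factor $m$ has the right order. Fix a discount truncated at $k<m$, and place one irrelevant document just above $m-1$ tied relevant ones. Then $1-N=D_1/Z$, while $1-A\to1/m$ as the gap closes.

*Remark 2* Some condition like (9) is needed. The discount $(1,1,\frac12,0,\dots)$ satisfies (1). Take the Gaussian kernel and scores $(t+\delta,t,0)$, with only the middle document relevant. By (4), $(A-1)/K(t)$ tends to $\frac12-(1+K(\delta))^{-2}$ as $t\to\infty$, and this is positive for small $\delta$.

### 5.2 Slower decay

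The excess over $1$ in Proposition 1 can be tiny. It is nevertheless enough to keep $\mathbf w/\sqrt\sigma$ bounded, so that annealing never sharpens the objective around the solution. Errors that the smoothing hides then remain hidden at every $\sigma$.

**Theorem 2** *Let the kernel be Gaussian, and let $D$ be a summable discount that violates (1). For all $\varepsilon\in(0,1)$ and $\sigma_0>0$, there are a number $\lambda_0>0$ and a training set with two features and binary labels such that:*

1. *the starting point $\mathbf w_0$ separates the training set;*
2. *for all $\lambda\le\lambda_0$ and $\sigma\le\sigma_0$, every global minimizer of (3) has $\frac1n\sum_qN_q\le\varepsilon$.*

*Proof* Take an overshoot from Proposition 1. Let $z$ be a positive multiple of its score vector whose nonzero entries are at least $1$. For $u\in\mathbb R$, let $\phi(u)$ be the smoothed metric of this query at the scores $uz$.

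At $u=0$ and in the limits $u\to\pm\infty$, the matrix $h$ averages over blocks of tied documents. The value of $\phi$ is then an average of true metrics, so it is at most $1$. It follows that $\phi$ attains a maximum $1+\gamma>1$ at some $u^*$, and that there are $0<c_1\le c_2$ with

$$\phi(u)\ge1+\gamma/2\quad\Longrightarrow\quad c_1\le|u|\le c_2 . \tag{10}$$

Fix $n\ge4/\varepsilon$, an integer $L\ge1$ with $\sum_{j>L}D_j\le\varepsilon D_1/2$, and $0<\kappa<\min(c_1/c_2,1/4)$. The first two queries are copies of the overshoot query, with feature vectors $(z_i,0)$ and $(0,z_i)$ respectively. Each of the other $n-2$ queries has:

- $R$ relevant documents at $(\kappa,0)$, where $R$ will be large;
- $L$ irrelevant documents at $(0,1)$;
- $L$ irrelevant documents at $(0,-1)$.

No document has two nonzero features, so the least squares problem decouples:

$$w_{0,1}=\frac{\sum z_i+(n-2)R\kappa}{\sum z_i^2+(n-2)R\kappa^2},\qquad w_{0,2}=\frac{\sum z_i}{\sum z_i^2+2(n-2)L}.$$

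Here $w_{0,2}\in(0,1)$ does not depend on $R$, and $\kappa w_{0,1}\to1$ as $R\to\infty$. For large $R$ we therefore have $\kappa w_{0,1}>w_{0,2}>0$, which proves the first claim.

Put $\mathbf u=\mathbf w/\sqrt\sigma$, and let $\psi_R(\mathbf u)$ be the smoothed metric of one of the last $n-2$ queries. The objective (3) becomes

$$\lambda\|\sqrt\sigma\,\mathbf u-\mathbf w_0\|^2-\phi(u_1)-\phi(u_2)-(n-2)\psi_R(\mathbf u). \tag{11}$$

Since $D$ is summable, $\sup\psi_R\le\sum_{j\ge1}D_j\big/\sum_{j\le R}D_j\to1$. At a fixed $\mathbf u$, we have $1-p_j=O(1/R)$ uniformly in $j$, so $\psi_R(\mathbf u)\to1$. We can thus choose $R$ such that

$$(n-2)\big(\sup\psi_R-\psi_R(u^*,u^*)\big)\le\gamma/4 .$$

Next choose $\lambda_0$ so that the first term of (11) is at most $\gamma/4$ at $(u^*,u^*)$ for all $\lambda\le\lambda_0$ and $\sigma\le\sigma_0$.

Comparison with $(u^*,u^*)$ shows that a global minimizer satisfies

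$$\phi(u_1)+\phi(u_2)\ge2(1+\gamma)-\gamma/2 .$$

Each term is then at least $1+\gamma/2$, and (10) gives $\kappa u_1\le\kappa c_2<c_1\le|u_2|$. In each of the last $n-2$ queries, $L$ irrelevant documents therefore precede all the relevant ones, and $N_q\le\varepsilon/2$. The average metric is at most $2/n+\varepsilon/2\le\varepsilon$. □

For a discount truncated at $k$, one can take $L=k$. All queries but two then have metric exactly zero. The two theorems combine into the following dichotomy.

**Corollary 1** *For a summable discount satisfying (9), SmoothRank is consistent if and only if (1) holds. When it is not consistent, its average metric on separable data can be arbitrarily close to zero.*

Theorem 2 does not use (9), so the two theorems settle all the standard discounts in Table 1.

**Table 1** Truncation levels at which SmoothRank is consistent

| Metric | $D_j$ for $j\le k$ | Consistent if and only if |
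|---|---|---|
| NDCG@$k$ | $1/\log_2(1+j)$ | $k\le2$ |
| Reciprocal rank discount | $1/j$ | $k\le2$ |
| Normalized Prec@$k$ | $1$ | $k\le2$ |
| Normalized rank-biased precision (Moffat and Zobel 2008) | $\rho^{j-1}$, $0<\rho<1$ | $k\le1+1/\rho$ |

### 5.3 Special case: gradient descent on NDCG@$k$

One might hope that a local method started at a perfect $\mathbf w_0$ never finds the bad optimum. We model each minimization in SmoothRank by the gradient flow of (3), with Clarke subgradients at ties. Each stage returns a limit point of its trajectory.

**Proposition 2** *For NDCG@$k$ with $3\le k<\infty$, the training set and $\lambda_0$ of Theorem 2 can be chosen so that the following also holds. If $\lambda\le\lambda_0$ and annealing starts from $(\mathbf w_0,\sigma_0)$, then the output of every stage has $\frac1n\sum_qN_q\le\varepsilon$.*

*Proof* Use the overshoot (6), with $z=(1,1,0)$. For $u>0$, $\phi(u)$ is given by (6) with $a=\exp(-u^2)$. Its derivative with respect to $a$ has the sign of $\sqrt\theta\,(2+a)-(1+2a)$. This expression is linear in $a$, positive at $0$ and negative at $1$. Hence there is $\bar u$ such that $\phi'>0$ on $(0,\bar u)$ and $\phi'<0$ on $(\bar u,\infty)$.

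Let $J=[\bar u/2,2\bar u]$. Choose a compact interval $I\subset(0,\infty)$ whose interior contains $[\bar u/2,4\bar u]$ and, for all large $R$, both coordinates of $\mathbf w_0/\sqrt{\sigma_0}$. On the closure of $I\setminus J$ we have $|\phi'|\ge\eta$ for some $\eta>0$.

In the last $n-2$ queries,

$$1-p_j=\frac{Q_j}{R\,K(\kappa u_1-s_j)+Q_j},\qquad Q_j=L\,K(u_2-s_j)+L\,K(u_2+s_j).$$

On $I^2$, the functions $s_j$ and $Q_j$ are bounded and Lipschitz, and $K(\kappa u_1-s_j)$ is bounded away from zero, all uniformly in $j$ and $R$. So $\psi_R$ has Lipschitz constant $O(1/R)$ on $I^2$. For large $R$ and small $\lambda_0$, the first and last terms of (11) together have Lipschitz constant at most $\eta/2$ there.

The flow in $\mathbf w$ is a time change of the flow of (11) in $\mathbf u$. A coordinate in $I\setminus J$ therefore moves towards $J$ at speed at least $\eta/2$, and it cannot leave $J$. A stage that starts in the interior of $I^2$ thus ends in $J^2$. Halving $\sigma$ multiplies $\mathbf u$ by $\sqrt2$, so the next stage again starts in the interior of $I^2$. Finally, on $J^2$ we have $u_2\ge u_1/4>\kappa u_1$, and we conclude as in Theorem 2. □

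### 5.4 Special case: unconstrained scores

The construction above makes different queries compete for two weights. A more flexible scoring function removes this competition, but it does not make the optimum correct.

**Theorem 3** *Take the Gaussian kernel and the NDCG discount, either untruncated or truncated at $k\ge5$. For the query with labels $(6,4,1,0,0)$, every score vector with $N=1$ has $A<1$, whereas $\sup A>1$. Hence smoothed NDCG is not calibrated.*

The proof is in Appendix 2. The third document obtains more exposure between the two irrelevant ones than in its proper position. The example can also be realized with random binary labels: let exactly one document be relevant, with probabilities proportional to the gains $(63,15,1,0,0)$.

## 6 Extensions

There are two natural ways to modify $h$: one can change the kernel or the normalization.

### 6.1 Other kernels

Theorem 1 holds for every kernel. Among summable discounts satisfying (9), the Gaussian is therefore consistent for the smallest possible class. Heavier tails help, but only up to a point.

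**Theorem 4** *Let $K$ be a kernel and $D$ a summable discount.*

1. *If $K(t+\delta)/K(t)\to0$ as $t\to\infty$ for every $\delta>0$, then Theorem 2 and Corollary 1 hold for $K$.*
2. *If $4D_{r+1}>D_{r-1}+D_r$ for some $r\ge2$, then the conclusion of Theorem 2 holds, whatever the kernel.*
3. *If $K(x)K(y)\le K(x+y)$ for all real $x,y$, and $D_{j+1}\le D_j/4$ for all $j$, then $1-N\le9m(1-A)$.*

The proof is in Appendix 3.

For $K(t)=\exp(-|t|^\beta)$, the first statement applies when $\beta>1$ and the third when $0<\beta\le1$. The default SoftSort kernel is thus consistent for untruncated rank-biased precision with $\rho\le1/4$, whereas the Gaussian is consistent for no $\rho>0$.

By the second statement, consistency for any kernel forces $D_r=O(\rho_0^r)$, where $\rho_0=(1+\sqrt{17})/8\approx0.64$ solves $4\rho_0^2=1+\rho_0$. The case $r=2$ also rules out NDCG@$k$ for every $k\ge3$.

### 6.2 Another normalization

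The full Sinkhorn normalization of Adams and Zemel (2011) is not needed to remove the problem. It is enough to apply the rule of Metropolis and Hastings (Hastings 1970) and replace $h_{ij}$ by

$$\tilde h_{ij}:=\min(h_{ij},h_{ji})=\frac{e_{ij}}{\max(E_i,E_j)} .$$

The resulting metric $\tilde A$ is continuous and is still computed in $O(m^2)$ operations.

**Proposition 3** *For every kernel and every discount, $1-N\le m(1-\tilde A)$. This smoothing is consistent and calibrated.*

*Proof* The matrix $\tilde h$ has row and column sums at most $1$ and diagonal entries at least $1/m$. After $1/m$ is subtracted from its diagonal, it is nonnegative with row and column sums at most $1-1/m$.

A nonnegative matrix with row and column sums at most $1$ is bounded entrywise by a convex combination of permutation matrices (Marshall et al. 2011, Chap. 2). Hence $\tilde A\le N/m+1-1/m$, which is the stated inequality.

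As $\sigma\to0$ with $f$ fixed, $\tilde h$ and $h$ have the same limit. The proof of Lemma 2 therefore applies unchanged. □

## 7 Conclusion

Pointwise convergence of a smoothed metric does not make its optimum correct. For SmoothRank on separable data, the dividing line is factorial decay of the discount. On one side the optimum is eventually perfect, and on the other it can lose almost the entire metric. NDCG crosses this line between truncation levels 2 and 3.

The negative results are worst-case statements under weak regularization, and they do not contradict the good empirical performance of SmoothRank. We have not tested the normalization of Sect. 6.2 experimentally. Three questions remain open: the exact criterion for discounts that satisfy (1) but not (9), calibration of smoothed NDCG@3 and NDCG@4 with unconstrained scores, and the exact geometric rate for the kernel $\exp(-|t|)$.

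## Appendix 1: Proof of Theorem 1

By Lemma 2 we may assume binary gains, and we use the notation of Sect. 4.3.

Suppose first that $S=\{1,\dots,r\}$, so that $N=1$. By (1) and Lemma 1, the sequence $v_j$ is non-increasing. Then (5) gives $A\le1$, as required.

Now suppose that $S\ne\{1,\dots,r\}$. By (8), it suffices to show that $V\le\frac{35}{36}U$. This is trivial if $D_{r+1}=0$, so assume $D_{r+1}>0$. Write $P_j=\sum_{i\in S}e_{ij}$ and $Q_j=E_j-P_j$. The quantity $p_j=P_j/(P_j+Q_j)$ increases with $P_j$ and decreases with $Q_j$. By (1),

$$\sum_{j>r}D_j\le D_r\Big(\frac1r+\frac1{r(r+1)}+\cdots\Big)\le\frac{r+1}{r^2}D_r,\qquad \sum_{j>2}D_j\le D_2\sum_{j\ge2}\frac1{j!}\le0.72\,D_2 . \tag{12}$$

**Case $r\ge3$.** We claim that $U\ge2D_r/(r+1)$. If some $j\le r-1$ is not in $S$, then $1-p_j\ge1/(r+1)$ and $D_j\ge(r-1)D_r$, which gives the claim.

Otherwise $S=\{1,\dots,r-1,t\}$ with $t>r$. Put $b=e_{r-1,r}$ and $x=(r-1)b$. Then

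$$P_r\le x+1,\qquad Q_r\ge1,\qquad P_{r-1}\le r,\qquad Q_{r-1}\ge b .$$

Since $(2+x)(2-x)\le4\le r+1$, we obtain

$$U\ge\frac{D_r}{2+x}+\frac{D_{r-1}\,b}{r+1}\ge D_r\Big(\frac{2-x}{r+1}+\frac x{r+1}\Big)=\frac{2D_r}{r+1}.$$

The claim and (12) give $V/U\le(r+1)^2/(2r^2)\le8/9$.

**Case $r=2$.** Scale the discount so that $D_2=1$. As $D_3>0$, condition (9) gives $D_1\ge3/2$. Put $b=e_{12}$.

If $1\notin S$, then $P_1\le2b$, $Q_1\ge1$, $P_2\le2$ and $Q_2\ge b$. Thus

$$U\ge\frac3{2(1+2b)}+\frac b{2+b}\ge\frac56,$$

because the middle expression decreases on $[0,1]$. By (12), $V\le0.72\le0.9\,U$.

Otherwise $S=\{1,t\}$ with $t\ge3$. Put $c=e_{2t}$. We have $1-p_1\ge b/3$ and $1-p_2\ge1/(1+b+c)\ge(3-b-c)/4$. Hence

$$U\ge\frac12+\frac{1-c}4 .$$

For $j>2$ with $j\ne t$, we have $p_j\le2/3$. Since $e_{1t}\le c$, we also have $p_t\le\frac{1+c}{1+2c}\le\frac23+\frac{1-c}3$. Using $D_t\le1/2$ and (12),

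$$V\le0.48+\frac{1-c}6\le0.96\,U .$$

**Case $r=1$.** Here $S=\{t\}$ with $t\ge2$. Scale the discount so that $D_1=1$. Then $A=X_t$, and we prove the regret bound directly.

Assume first that $D_2\le2/3$, so that $\sum_{j>2}D_j\le1/2$. If $t=2$, put $b=e_{12}$ and $c=e_{23}$, with $c=0$ when $m=2$. Then

$$A\le\frac b{1+b}+\frac2{3(1+b+c)}+\frac c{2(1+c)} .$$

The right side increases with $b$, and at $b=1$ it increases with $c\in[0,1]$. It is therefore at most $\frac12+\frac29+\frac14=\frac{35}{36}$.

If $t\ge3$, then $p_1\le1/3$ because $e_{1t}\le e_{12}\le1$. With $c=e_{2t}$,

$$D_2p_2+D_tp_t\le\frac{D_2c+D_t}{1+c}\le\frac{D_2+D_t}2 .$$

Every other $p_j$ is at most $1/2$, so $A\le\frac13+\frac13+\frac14=\frac{11}{12}$. In both cases $1-A\ge1/36$.

It remains to treat $D_3=0$. If $t=2$, then $A\le(b+D_2)/(1+b)\le(1+D_2)/2$, so $1-A\ge(1-N)/2$. If $t\ge3$, then $A\le\frac13+\frac12$, so $1-A\ge1/6$. □

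## Appendix 2: Proof of Theorem 3

We first bound the exposure of the top document of a list.

**Lemma 3** *For the Gaussian kernel, $m\ge3$ and $d_j=D_j/D_1$,*

$$X_1\le D_1-\mu\,\frac{D_1e_{12}}{E_1},\qquad\text{where}\quad\mu:=1-d_2-\sum_{j=3}^m\frac{\big(\sqrt{(j-1)d_j}-1\big)^2}{j-2}.$$

*Proof* By (4),

$$X_1-D_1=\frac{D_1}{E_1}\sum_{j\ge2}e_{1j}\Big(d_j\frac{E_1}{E_j}-1\Big).$$

By Lemma 1, the term $j=2$ of the sum is at most $e_{12}(d_2-1)$.

Fix $j\ge3$, and put $a=e_{1j}/e_{12}$, $y=1+(j-2)a$ and $T=\sum_{i\ge j}e_{1i}$. The Gaussian kernel satisfies $e_{1j}\le e_{12}e_{2j}$, so $a\le e_{ij}$ for $2\le i<j$. Also $e_{1i}\le e_{ij}$ for $i>j$. It follows that $E_j\ge y+T$, while $E_1\le j-1+T$. As $y\le j-1$, we get $E_1/E_j\le(j-1)/y$.

With $B=(j-1)d_j$, the $j$th term of the sum is therefore at most

$$e_{12}\,\frac{y-1}{j-2}\Big(\frac By-1\Big)=e_{12}\,\frac{B+1-y-B/y}{j-2}\le e_{12}\,\frac{(\sqrt B-1)^2}{j-2}.\qquad\square$$

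To five decimals, the first five NDCG discounts are $1$, $0.63093$, $0.5$, $0.43068$ and $0.38685$. For the lists formed by positions 1–5, 2–5 and 3–5, with their original discounts, the values of $\mu$ are respectively

$$0.339\ldots>\tfrac13,\qquad0.115\ldots>\tfrac1{10},\qquad0.079\ldots>0 .$$

Suppose that $N=1$, so the gains in rank order are $(63,15,1,0,0)$. Put

$$\alpha=\frac{e_{12}}{E_1},\qquad\alpha'=\frac{D_2e_{23}}{E_2-e_{12}} .$$

Deleting the documents above position $i$ only decreases the denominators $E_j$. The exposure that document $i$ receives from positions $j\ge i$ is thus at most its exposure in the shortened list, which Lemma 3 bounds. From higher positions, document 2 receives $\alpha$, and document 3 receives at most $\alpha+\alpha'$. Hence

$$X_1-D_1\le-\frac\alpha3,\qquad X_2-D_2\le\alpha-\frac{\alpha'}{10},\qquad X_3-D_3\le\alpha+\alpha' .$$

Weighting by the gains gives $Z(A-1)\le-5\alpha-\alpha'/2<0$.

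Now give the documents of gain $63$ and $15$ the scores $2\tau$ and $\tau$. Give the document of gain $1$ the score $0$, and the two irrelevant documents the scores $\pm t$, where $K(t)=a=3/5$. As $\tau\to\infty$, the first two exposures tend to $D_1$ and $D_2$. Since $K(2t)=a^4$, the exposure of the document of gain $1$ tends to

$$\frac{D_4}{1+2a}+\frac{(D_3+D_5)\,a}{1+a+a^4}=0.5034\ldots>D_3 .$$

Therefore $\sup A>1$. □

## Appendix 3: Proof of Theorem 4

The proof of Theorem 2 uses the Gaussian only to obtain an overshoot. The proof of Proposition 1 uses it only through the limit $K(t+\delta)/K(t)\to0$. This proves the first statement.

For the second, give score $\tau$ to $r-2$ relevant documents, score $t$ to two more, and score $0$ to an irrelevant one. Put $a=K(t)$. By (5), as $\tau\to\infty$,

$$Z(A-1)\to a\Big(\frac{2D_{r+1}}{1+2a}-\frac{D_{r-1}+D_r}{2+a}\Big).$$

This is positive for small $a$, so an overshoot exists.

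For the third, by Lemma 2 and (8), it suffices to show that $V\le\frac89U$ for binary gains. We may assume $D_{r+1}>0$, and we define $P_j$ and $Q_j$ as in Appendix 1. For a position $t\le r$ and a real number $z$, put

$$a_i=K(s_i-z),\qquad F=\sum_{i\le t}a_i,\qquad E_i'=\sum_{j\le t}e_{ij}.$$

The hypothesis on $K$ gives $a_ie_{ij}\le a_j$, so $a_iE_i'\le F$. The hypothesis on $D$ gives $\sum_{i\le t}1/D_i\le4/(3D_t)$ and $\sum_{j>r}D_j\le D_r/3$. By the Cauchy–Schwarz inequality,

$$\sum_{i\le t}\frac{D_ia_i}{E_i'}\ \ge\ \frac{F^2}{\sum_{i\le t}a_iE_i'/D_i}\ \ge\ \frac34D_tF . \tag{13}$$

If $S=\{1,\dots,r\}$, take $t=r$ and $z=s_{r+1}$. For $i\le r$ we have $1-p_i\ge a_i/(E_i'+a_i)\ge a_i/(2E_i')$, so (13) gives $U\ge\frac38D_rF$. For $j>r$ we have $p_j\le P_j\le F$, so $V\le\frac13D_rF$.

Otherwise, let $t\le r$ be the first position outside $S$ and take $z=s_t$, so that $F\ge1$. Exactly $\ell=r-t+1$ relevant documents lie below position $t$. For $i\le t$ we have $Q_i\ge a_i$ and $P_i\le E_i'-a_i+\ell a_i$. Hence $1-p_i\ge a_i/((\ell+1)E_i')$, and (13) gives

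$$U\ge\frac{3D_t}{4(\ell+1)}\ge\frac{3\cdot4^{\ell-1}}{4(\ell+1)}D_r\ge\frac38D_r,$$

while $V\le\frac13D_r$. In both cases $V\le\frac89U$. □
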